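# A Short Proof of Fault-Tolerant Encoding of Finite-State Automata in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omlin and Giles showed that a deterministic finite-state automaton (DFA) with $n$ states and $m$ input symbols can be encoded in a second-order recurrent neural network (SORNN) with $n+1$ sigmoidal neurons and at most $3mn$ weights, and that the encoding can be made to survive perturbation of the weights. We derive this theorem from a one-line induction on the total error of the network. The proof uses no fixed points, no types of neuron state changes and no adjustable tolerances. It gives an explicit condition on the weight strength which is asymptotically optimal and covers every relative perturbation below the sharp limit $1/3$. We also give a short proof of their companion result that tolerance to stuck-at-zero faults requires replication.

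## 1 INTRODUCTION

A sigmoidal neuron never outputs exactly 0 or 1, and an analog weight never has exactly its intended value. A recurrent network feeds both errors back into itself. To implement an automaton, it must keep them small on strings of every length.

Omlin and Giles [8] proved that their sparse DFA encoding does so for a suitable weight strength. We take this result, theorem 5.1 of [8], as their main theorem, together with its case of exact weights (theorem 3.1 and corollary 3.2 of [8]; see also [9]). Their proof sorts neuron updates into six cases, bounds low and high signals by the fixed points of two recursions, treats the output neuron separately, and repeats the analysis for perturbed weights.

Shorter arguments are known for exact weights. Siegelmann [10] and Šíma [11] simulate discrete devices by saturating analog neurons. Carrasco et al. [2] replace fixed points by two tolerances, one for low and one for high signals, and solve worst-case inequalities linking these to the weight strength. The shortest argument we know uses a saturation lemma of Stogin, Mali and Giles [12], applied to DFAs in [5]. There one fixes a tolerance for the inputs of the sigmoid and another for its outputs, and then makes the gain large enough. For threshold networks, weight errors are treated by a margin argument in [7].

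From this work we take the idea of showing inductively that the network stays near a binary code, and our inequality (3) is a form of the estimate in [2, 12]. The simplification comes from summing the errors and bounding the sigmoid by the exponential. All error inherited from earlier steps then becomes a single factor of at most $e$, and there is no tolerance to choose. It only remains to evaluate one transition from an exact code. High signals, low signals, the output neuron and weight faults are all covered by that evaluation.

Section 2 fixes notation. Section 3 gives the construction and the induction, and recovers the fixed-point criterion of [8] for exact weights. The fault models follow in section 4 and the main theorem in section 5. Its complete proof consists of section 3.2 and the paragraph after theorem 5.1. Section 6 treats stuck-at-zero faults, and section 7 summarizes the results.

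## 2 AUTOMATA AND NETWORKS

A DFA $M=\langle\Sigma,Q,q_1,F,\delta\rangle$ has $m$ input symbols, states $Q=\{q_1,\dots,q_n\}$, start state $q_1$, accepting states $F$ and transition function $\delta$. We write $L(M)$ for its language.

With one input neuron per symbol, a SORNN reading $a\in\Sigma$ updates its recurrent neurons by

$$S_i^{t+1}=\sigma\big(\alpha_i(S^t,a)\big),\qquad \alpha_i(S,a)=b_i+\sum_j W_{ija}S_j,\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}$$

It accepts a string if the response neuron $S_0$ ends above $1/2$.

Each state $q$ is assigned a binary vector $c(q)$, its *code*, with $c_0(q)=1$ exactly when $q\in F$. The network starts at $S^0=c(q_1)$.

**Definition 2.1** *The network is stable if, after every string, $|S_i-c_i(q)|<1/2$ for all neurons $i$, where $q$ is the state reached by $M$.*

The definition includes $S_0$, so a stable network recognizes $L(M)$.

## 3 DFA ENCODING IN SPARSE SORNNs

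### 3.1 Network Construction

We use the network of [8] unchanged. Its neurons are $S_0,\dots,S_n$, and for $i\ge1$ we have $c_i(q_j)=1$ exactly when $i=j$. Given a strength $H>0$, all biases are $-H/2$, and for $1\le i,j\le n$

$$W_{ija}=\begin{cases}+H&\text{if }\delta(q_j,a)=q_i\\-H&\text{if }i=j,\ \delta(q_j,a)\ne q_j\\0&\text{otherwise,}\end{cases}\qquad W_{0ja}=\begin{cases}+H&\text{if }\delta(q_j,a)\in F\\-H&\text{otherwise.}\end{cases} \tag{2}$$

No weight leaves $S_0$. Each pair $(j,a)$ contributes at most three weights. Hence there are at most $3mn$ weights, and each recurrent neuron has fan-out at most $3m$.

### 3.2 Error Dynamics

The following applies to any network (1) and any binary codes. Let $K$ bound the absolute values of the weights. If $M$ is in state $q$ at time $t$, the *total error* is

$$E_t=\sum_i|S_i^t-c_i(q)|.$$

Consider a transition $\delta(q,a)=q'$, and put $s_i=2c_i(q')-1=\pm1$. The *margin* of neuron $i$ is its net input from the exact code, counted positive in the desired direction:

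$$\mu_i=s_i\,\alpha_i(c(q),a).$$

The actual net input differs from $\alpha_i(c(q),a)$ by at most $KE_t$. Also $|\sigma(x)-c_i(q')|=\sigma(-s_ix)$, because $1-\sigma(x)=\sigma(-x)$. Since $\sigma$ is increasing,

$$|S_i^{t+1}-c_i(q')|\le\sigma(KE_t-\mu_i). \tag{3}$$

**Lemma 3.1** *If $K>2$ and every transition satisfies $\sum_i e^{-\mu_i}\le 1/(eK)$, then $E_t\le1/K$ at all times. In particular, the network is stable.*

Proof: We have $E_0=0$. If $E_t\le1/K$, then (3) and $\sigma(x)\le e^x$ give

$$E_{t+1}\le\sum_i e^{1-\mu_i}\le 1/K.\qquad\square$$

The weights and biases may even change between steps, provided the hypothesis holds at each step with the same $K$.

### 3.3 Stability with Exact Weights

The main theorem does not depend on this subsection. Its purpose is to show that (3) also yields every strength which [8] admits for exact weights.

Let $h(x,H)=\sigma(H(x-1/2))$. The quantities $\phi^-(H)$ and $\phi^+(H)$ of [8] are the limits of the monotone sequences

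$$x_0=0,\quad x_{t+1}=h(nx_t,H),\qquad\qquad y_0=1,\quad y_{t+1}=h(y_t-x_t,H). \tag{4}$$

In places, [8] uses $1-\phi^-$ for $\phi^+$. Everything below holds with either convention.

**Theorem 3.1** *The network (2) is stable whenever $\phi^-(H)<1/2$.*

Proof: Write $\phi=\phi^-(H)$. By (2), all margins are at least $H/2$. Since no weight leaves $S_0$, inequality (3) remains true with $S_0$ omitted from $E_t$. All errors are initially 0. If all are at most $\phi$, then one step later all are at most $\sigma(Hn\phi-H/2)=\phi$. $\square$

Theorem 3.1 and corollary 3.2 of [8] assume $H>4$, $\phi^-<(1+1/H)/(2n)$, and a further condition on $\phi^+$. For $n\ge2$ the first two assumptions give $\phi^-<5/16$. For $n=1$, the function $h$ has slope $H/4>1$ at its fixed point $1/2$. Thus $h(x,H)<x$ for some $0<x<1/2$, and $\phi^-\le x$. Both results follow, and the condition on $\phi^+$ is unnecessary.

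## 4 FAULT MODELS

We consider the three faults studied in [8].

(1) Under an *$\varepsilon$-perturbation*, each weight and each bias is multiplied by its own factor from $[1-\varepsilon,1+\varepsilon]$. We allow these factors to vary arbitrarily with time.

(2) A *stuck neuron* has output 0 at all times, including time 0.

(3) A *stuck weight* $W_{ija}$ has value 0.

## 5 WEIGHT PERTURBATION

### 5.1 The Main Theorem

**Theorem 5.1** *Let $0\le\varepsilon<1/3$, and let $H>2$ satisfy*

$$(1+\varepsilon)H\left(2e^{-(1-3\varepsilon)H/2}+(n-1)e^{-(1-\varepsilon)H/2}\right)\le\frac1e, \tag{5}$$

*as every sufficiently large $H$ does. Then, for every DFA $M$ with $n$ states, the network (2) is stable and recognizes $L(M)$ under every $\varepsilon$-perturbation.*

Proof: From the code $c(q_j)$, neuron $i$ receives its bias and the single weight $W_{ija}$. If the neuron is to be high, this weight is nominally $+H$, so

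$$\mu_i\ge(1-\varepsilon)H-(1+\varepsilon)H/2=(1-3\varepsilon)H/2.$$

Otherwise the weight is not positive, so $\mu_i\ge(1-\varepsilon)H/2$. At most two of the $n+1$ neurons are to be high. Hence (5) gives the hypothesis of lemma 3.1 with $K=(1+\varepsilon)H$. $\square$

### 5.2 Comparison with the Original Conditions

Theorem 5.1 of [8] asserts that a stabilizing $H$ exists, subject to

$$n<\frac{1-\varepsilon+1/H}{2(1+\varepsilon)\,\phi^-(G)},\qquad \phi^+(G)>\frac{3(1+\varepsilon)+1/H}{4},\qquad\text{where }G=(1-\varepsilon)H. \tag{6}$$

Since $\phi^+\le1$, these conditions force $\varepsilon<1/3$. Our theorem therefore covers every $n$ and $\varepsilon$ which they allow.

Moreover, (5) and (6) can be met by the same $H$. Fix $0<\eta<1/(4n)$. For large $G$ we have

$$h(n\eta,G)\le\eta,\qquad h(1-2\eta,G)\ge1-\eta, \tag{7}$$

which keeps the sequences (4) in $[0,\eta]$ and $[1-\eta,1]$. Thus $\phi^-(G)\to0$ and $\phi^+(G)\to1$. For $\varepsilon<1/3$, every sufficiently large $H$ then satisfies both (5) and (6). This gives the original statement.

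That statement cannot be strengthened to say that *every* $H$ satisfying (6) is stabilizing. Take $n=2$, $\varepsilon=0.3$ and $H=20$. Then $G=14$, and (7) holds with $\eta=0.01$, which implies (6). Let both states loop on a symbol $a$, and perturb to $W_{11a}=14$ and $b_1=-13$. On the string $aa$, neuron $S_1$ should stay high, but it takes the values

$$1,\qquad\sigma(1)\approx0.73,\qquad\sigma(14\sigma(1)-13)\approx0.06.$$

### 5.3 Limits of the Construction

For fixed $\varepsilon<1/3$ and large $n$, condition (5) holds with $H=(2\ln n+4\ln\ln n)/(1-\varepsilon)$. Neither the range of $\varepsilon$ nor the leading term of $H$ can be improved:

**Theorem 5.2** *For $\varepsilon\ge1/3$, no $H$ makes the network (2) stable under all $\varepsilon$-perturbations. For $\varepsilon<1/3$ and $n\ge2$, some DFA with $n$ states requires $H>2\ln(2n-3)/(1-\varepsilon)$.*

Proof: For the first claim, multiply the weights by $2/3$ and the biases by $4/3$. After one symbol, the neuron of the current state has output exactly $1/2$.

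For the second, let a symbol $a$ fix $q_1$ and send all other states to $q_2$. Multiply all weights and biases by $1-\varepsilon$, and put $G=(1-\varepsilon)H$. After one $a$, the neurons $S_2,\dots,S_n$ all equal $\sigma(-G/2)$. On the next $a$, the net input of $S_2$ is $G\big((n-1)\sigma(-G/2)-1/2\big)$. Stability requires this to be negative, that is, $e^{G/2}>2n-3$. $\square$

## 6 STUCK-AT-ZERO FAULTS

### 6.1 Replicated Neurons

The design called D4 in [8] replaces each neuron by $k$ copies, and each weight by the $k^2$ weights between the corresponding copies. Each copy keeps the bias and code component of its original. We accept a string if some copy of $S_0$ ends above $1/2$. Lemma 3.1 handles all three faults at once in this design.

**Theorem 6.1** *Let $0\le\varepsilon<1/3$ and $H>2$, and suppose the left side of (5) is at most $1/(ek)$. Then the replicated network recognizes $L(M)$ under any $\varepsilon$-perturbation combined with at most $k-1$ stuck neurons or weights.*

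Proof: Delete the stuck neurons from the network and from the codes. From an exact code, a neuron which is to be high nominally receives $k$ weights $+H$ and no others. Each fault removes at most one of these, so one remains. A neuron which is to be low receives no positive weight. The margin bounds in the proof of theorem 5.1 therefore still hold, with each term now occurring at most $k$ times. Lemma 3.1 applies, and some copy of $S_0$ survives. $\square$

The design has $k(n+1)$ neurons. If the response neuron cannot stick, one copy of it suffices, leaving $kn+1$.

### 6.2 Necessity of Replication

The lower bounds of [8], theorem 8.1 and corollary 8.6, concern a Boolean approximation of the network, and so does ours. Neurons are on or off and are joined by wires labeled with symbols. After a symbol $a$, a neuron is on exactly when an $a$-wire reaches it from a neuron that was on. Response neurons have no outgoing wires, and a string is accepted if one of them ends on.

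Such a network is a nondeterministic automaton (compare [3]). It accepts a string exactly when the string labels a path from an initially active neuron to a response neuron. We combine the path splicing of the fooling-set method [1, 4] with the counting of disjoint cuts used by Moore and Shannon [6].

**Theorem 6.2** *Let $M_n$ be the $n$-state DFA accepting $(a^n)^*$. A Boolean network which recognizes $L(M_n)$ whenever at most $k-1$ neurons are stuck has at least $k(n+1)$ neurons. If response neurons cannot stick, it has at least $kn+1$.*

Proof: For $0\le t\le n$, let $X_t$ be the set of neurons at position $t$ of some accepting path for $a^n$ in the fault-free network.

These sets are nonempty and pairwise disjoint. Indeed, $X_n$ consists of response neurons and the other sets contain none. If $X_s$ met $X_t$ for $s<t<n$, splicing two paths would give an accepting path of length $n-(t-s)$, strictly between $0$ and $n$.

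If all of $X_t$ is stuck, then $a^n$ is rejected. Hence $|X_t|\ge k$ for $t<n$, and also for $t=n$ if response neurons can stick. $\square$

The theorem assumes nothing about codes or wiring. In the "$n$ choose $k$" encodings of [8], the states have distinct sets $C_q$ of $k$ non-response neurons. Every neuron of $C_q$ has an $a$-wire to every neuron of $C_{\delta(q,a)}$, and to the response neuron if $\delta(q,a)\in F$. A correct encoding of this kind tolerates $k-1$ stuck non-response neurons, since one survivor switches on all survivors of the next code and faults switch nothing on. Thus no such scheme encodes all $n$-state DFAs with fewer than $kn+1$ neurons. This is theorem 8.1 of [8], read as a worst-case bound. For $k\ge2$, the bound $k(n+1)$ gives the strict inequality of corollary 8.6 there.

For an individual DFA, the argument in [8] shows that a neuron shared by $C_q$ and $C_r$ forces $C_{\delta(q,a)}\subseteq C_{\delta(r,a)}$, and hence $\delta(q,a)=\delta(r,a)$, for all $a$. The bound $kn+1$ on these encodings therefore holds whenever no two states have identical transitions. Some such proviso is needed: the two-state DFA for strings over $\{a,b\}$ ending in $a$ is correctly encoded with $k=2$ by the sets $\{1,2\}$ and $\{1,3\}$.

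## 7 SUMMARY

Stability on strings of arbitrary length follows from one inequality about single transitions, $\sum_ie^{-\mu_i}\le1/(eK)$. Reading off the margins of the sparse encoding gives the theorem of Omlin and Giles, with an explicit and asymptotically optimal weight strength. Table 1 collects the designs.

| faults | neurons | sufficient condition |
|---|---|---|
| none | $n+1$ | $\phi^-(H)<1/2$ |
| perturbation, $\varepsilon<1/3$ | $n+1$ | $H>2$ and (5) |
| perturbation and $k-1$ stuck neurons or weights | $k(n+1)$ | $H>2$ and (5) with right side $1/(ek)$ |

Table 1: **Conditions for Correct Recognition**: In the Boolean model, the neuron count of the last design is optimal in the worst case.

Our induction uses the exponential tails of the logistic function, whereas the arguments of [2, 10, 11] apply to more general discriminants. The lower bound on replication, like that of [8], is confined to the Boolean model. We leave open how many neurons fault-tolerance requires in sigmoidal networks with arbitrary weights.
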